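\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\kb}{\overline\kappa}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for Adaptive Ensemble Aggregation,\\ with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Ensemble Aggregation (AEA) trains an ensemble of critics while learning how pessimistic their common target should be. Werge et al.\ state that, for linearized networks, the critics and the aggregation parameter converge almost surely to a unique equilibrium. Their argument uses two-timescale differential equations. We give an elementary proof built on one cancellation: the target drops out of the difference of any two critics. The differences, the mean and the aggregation parameter can then be treated in turn, by one drift inequality each. The only limit theorem needed is supermartingale convergence. For the critics we obtain the full conclusion, without the stability region or the separation of timescales. For the aggregation parameter the statement is false as printed, as a two-action example shows. We prove it under two conditions that the original argument uses tacitly, uniqueness of the equilibrium and continuity of the mean update, and we show that neither can simply be dropped. We also determine exactly when the equilibrium is unique.
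\end{abstract}

\section{Introduction}

Off-policy actor-critic methods control overestimation by combining several critics into a cautious regression target. TD3 takes the smaller of two critics \citep{fujimoto}, and REDQ takes a minimum over a random subset of a larger ensemble \citep{chen}. Later methods learn the amount of caution during training \citep{cetin}. Among them is Adaptive Ensemble Aggregation (AEA), due to Werge, Wu, Hau{\ss}mann, Tasdighi and Kandemir \citep{werge}. It shifts the ensemble mean by $\kb$ times the ensemble disagreement, and moves $\kb$ according to the sign of the Bellman residual.

The main theorem on AEA \citep[Theorem 4.1]{werge} concerns the neural tangent kernel (NTK) regime. It assumes that the sampling distribution has full support, that the step sizes satisfy the Robbins--Monro conditions, that $\kb$ is learned more slowly than the critics, and that $\kb$ is projected onto a stability region. It concludes that the joint process converges almost surely to a unique equilibrium, where the critics solve a projected Bellman equation and $\kb$ minimizes a normalized absolute Bellman error. The argument combines a contraction property, a fast and a slow differential equation, a tracking step, and the Kushner--Clark theorem \citep{kc}. This raises three questions:
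\begin{itemize}
\item Can convergence be read directly from the recursion?
\item Are the stability region and the two timescales needed?
\item When is the equilibrium unique, and where is it?
\end{itemize}

We answer them by subtracting one critic from another. The difference obeys a linear recursion that contains neither the target nor $\kb$, and it tends to zero. The ensemble mean then performs temporal-difference learning with a vanishing perturbation. Finally, $\kb$ sees an asymptotically constant drift, which carries it to an endpoint of its interval. If that drift is zero, nothing selects a value of $\kb$.

This last case is a counterexample, so \emph{the literal statement cannot be proved}. Theorem~\ref{thm:main} proves its claims about the critics with no added condition, and its claims about $\kb$ under a nondegeneracy condition. Theorem~\ref{thm:false} shows that such a condition is necessary. Theorem~\ref{thm:separate} extends the method to critics with separate linearizations, whose disagreement may persist.

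\section{Policy Evaluation with Critic Ensembles}\label{sec:setting}

Fix a Markov decision process with reward $r$ and discount $\gamma\in(0,1)$, and fix a policy $\pi$. Write $x=(s,a)$, let $P$ be the transition kernel on state-action pairs under $\pi$, and let $d=d^\pi$ be the occupancy measure. This may be a stationary distribution, $d=dP$, or a discounted occupancy, $d=(1-\gamma)d_0+\gamma dP$. A \emph{transition} is a pair $(x,x')$ with $x\sim d$ and $x'\sim P(x,\cdot)$. In both cases $\gamma\,dP\le d$, so
\begin{equation}\label{eq:occ}
\gamma\,\E f(x')\le \E f(x)\qquad\text{for every } f\ge0 .
\end{equation}

In the NTK model of \citep{werge}, the $N\ge2$ critics belong to one affine space
\[
\cF=\{Q_\theta=q+\phi^\top\theta:\theta\in\mathbb R^p\},
\]
where $\phi$ is the frozen Jacobian. We take $r,q,|\phi|\in L^4(d)$, so that the updates have finite variance. No rank condition is imposed on $\phi$. Functions that agree $d$-almost everywhere are identified, $\|\cdot\|$ is the $L^2(d)$ norm, and $\Pi$ is the orthogonal projection onto $\cF$. An ensemble $\cQ=(Q_1,\dots,Q_N)\in\cF^N$ has mean and disagreement
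\[
\mu=\frac1N\sum_iQ_i,\qquad \delta=\binom N2^{-1}\sum_{i>j}|Q_i-Q_j| .
\]

\section{The Adaptive Ensemble Aggregation (AEA) Recursion}\label{sec:aea}

\textbf{The updates.} Fix the actor parameter $\kappa\in\mathbb R$. For a value $k$ of the aggregation parameter, the target and the residual are
\[
y_k=r(x)+\gamma\mu(x')+\gamma k\,\delta(x'),\qquad e_k=\mu(x)+\kappa\,\delta(x)-y_k .
\]
The ensemble Bellman operator is $(\cT_k\cQ)_i(x)=\E[y_k\mid x]$. From arbitrary fixed initial values, AEA iterates
\begin{equation}\label{eq:aea}
\theta^{(i)}_{t+1}=\theta^{(i)}_t+\eta_t\,\phi(x_t)\bigl[y_{\kb_t}-Q_{\theta^{(i)}_t}(x_t)\bigr],
\qquad
\kb_{t+1}=\operatorname{proj}_{\cK}\bigl(\kb_t+\zeta_t\gamma\sign e_{\kb_t}\bigr).
\end{equation}
Here $\sign0=0$, and $y$ and $e$ are evaluated at the current ensemble $\cQ_t$ and at a fresh independent transition $(x_t,x_t')$. This makes explicit the conventions of the original proof, which treats the noise as a martingale difference and has no separate dynamics for target networks. Both step sequences are deterministic, positive and \emph{Robbins--Monro}: their sums diverge and their sums of squares converge. We call $\sign e_k$ the \emph{vote}, and write $h(\cQ,k)=\E\sign e_k$ for its mean.

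\textbf{The constraint.} The stability region of \citep{werge} is $(-b_0,b_0)$, where $b_0=(1-\gamma)/(\gamma L)$ and $L$ is the Lipschitz constant of $\delta$ in the maximum norm of the $N$ critic values. Projection onto an open interval is undefined, so we take $\cK=[-b,b]$ with $b>0$. This includes the closure of that region and every smaller radius.

\textbf{The loss.} The normalized absolute Bellman error is $\E[|e_k|/\delta(x')]$. All components of $\Pi\cT_k\cQ$ coincide, so this expression divides by zero at every fixed point of $\Pi\cT_k$. Subtracting a term independent of $k$ removes the problem. Wherever $\delta(x')>0$, we have $(|e_k|-|e_0|)/\delta(x')=-\gamma\int_0^k\sign e_v\,dv$. We therefore use
\[
\cL(\cQ,k)=-\gamma\int_0^kh(\cQ,v)\,dv .
\]
This is always finite, and it has the same minimizers as the original loss whenever that loss is finite.

\textbf{Equilibria.} A pair $(\cQ,k)$ with $k\in\cK$ is an \emph{equilibrium} if the averaged updates leave it unchanged:
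\begin{equation}\label{eq:equil}
\cQ=\Pi\cT_k\cQ,\qquad (k'-k)\,h(\cQ,k)\le0\quad\text{for all }k'\in\cK .
\end{equation}
Since $h(\cQ,\cdot)$ is nonincreasing, $\cL(\cQ,k')-\cL(\cQ,k)\ge-\gamma(k'-k)h(\cQ,k)$. Hence at any equilibrium $k$ minimizes $\cL(\cQ,\cdot)$ on $\cK$.

\section{Theoretical Analysis}\label{sec:theory}

Our first result is the corrected convergence theorem. All proofs are in Appendix~\ref{app:new}.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:aea} with any $b>0$ and any two Robbins--Monro sequences.
\begin{itemize}
\item[(a)] There is $Q^*\in\cF$ such that, for every $k$, the unique fixed point of $\Pi\cT_k$ is $\cQ^*=(Q^*,\dots,Q^*)$. Almost surely $\cQ_t\to\cQ^*$, in $L^2(d)$ and $d$-almost everywhere.
\end{itemize}
Put $e^*=Q^*(x)-r(x)-\gamma Q^*(x')$, $g=\E\sign e^*$ and $p_0=\Prob(e^*=0)$.
\begin{itemize}
\item[(b)] The equilibrium is unique if and only if $g\ne0$. It is then $(\cQ^*,\kb^*)$ with $\kb^*=b\sign g$, and $\kb^*$ is the unique minimizer of $\cL(\cQ^*,\cdot)$ on $\cK$.
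\item[(c)] Suppose that $g\ne0$, and that either $h$ is continuous at each point of $\{\cQ^*\}\times\cK$ or $|g|>p_0$. Then almost surely $(\cQ_t,\kb_t)\to(\cQ^*,\kb^*)$, and $\kb^*$ also minimizes $\cL(\cQ_t,\cdot)$ on $\cK$ for all large $t$.
\end{itemize}
\end{theorem}

The first alternative in (c) states what the original argument takes for granted. That argument refers to the unique minimizer of the loss, which requires $g\ne0$. It also replaces the mean vote at $\cQ_t$ by the mean vote at the fixed point, which is an appeal to continuity. The second alternative needs no continuity, and says exactly that zero is not a median of $e^*$. In particular, if $e^*$ has no atom at zero, the claimed conclusion holds if and only if $g\neq0$.

The next result shows that the original hypotheses do not suffice. It also shows that no condition on $(g,p_0)$ weaker than $|g|>p_0$ would do.

\begin{theorem}\label{thm:false}
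The following occur with $d$ of full support, $0<b\le b_0$ and $\zeta_t/\eta_t\to0$.
\begin{itemize}
\item[(a)] There is a tabular problem with one state and two actions in which, whatever the initialization and the Robbins--Monro steps, no constant is the almost sure limit of $\kb_t$.
\item[(b)] For every feasible pair $(g,p_0)$ with $|g|\le p_0$, there is a problem with these values in which no constant is the almost sure limit of $\kb_t$ from all initializations. For $g\ne0$ this happens although the equilibrium is unique.
\end{itemize}
\end{theorem}

The disagreement vanishes in Theorem~\ref{thm:main} because the critics share the space $\cF$. One may prefer a wider reading of the NTK regime, in which $Q_i=q_i+\phi_i^\top\theta^{(i)}$ with $q_i,|\phi_i|\in L^4(d)$. Critic $i$ then uses $\phi_i$ in \eqref{eq:aea}, and $\Pi$ projects each component onto its own space. The limiting disagreement can now be positive. The same method applies, and here the stability region and the two timescales are used.

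\begin{theorem}\label{thm:separate}
With separate linearizations, suppose that $d=dP$, $b\le b_0$ and $\zeta_t/\eta_t\to0$. Then $\Pi\cT_k$ has a unique fixed point $\cQ^*(k)$ for each $k\in\cK$, and $\cQ_t-\cQ^*(\kb_t)\to0$ almost surely. If moreover $h$ is continuous at every point $(\cQ^*(k),k)$ and the equilibrium is unique, then $(\cQ_t,\kb_t)$ converges to it almost surely.
\end{theorem}

\textbf{What has been simplified.} The original argument needs $\Pi\cT_k$ to contract in the supremum norm. This is asserted without proof, and an $L^2$ projection can increase that norm: projecting $(1,1)$ onto the line through $(1,2)$ gives $(3/5,6/5)$. The argument also needs bounded critic iterates, tracking of a moving fixed point, and the passage from iterates to differential equations. The proof of Theorem~\ref{thm:main} uses none of these. It consists of one matrix inequality and three applications of a short drift lemma, which is proved in full in Appendix~\ref{app:prior}.

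\section{Related Work}

We know of no proof of the AEA convergence theorem other than the argument in \citep{werge}. Our tools are classical. The contribution is the order in which they are applied, the corrected statement, and the counterexamples.

\textbf{Shared targets.} The closest antecedent of our cancellation is due to Ghasemipour, Gu and Nachum \citep{ggn}. They solve fitted policy evaluation for NTK ensembles, and in their formula for shared targets the spread of the ensemble is independent of the rewards. Nauman et al.\ \citep{nauman} observe that exact convergence of a pessimistic critic requires either zero disagreement or zero pessimism. Sheikh and B\"ol\"oni \citep{sheikh} study ensemble collapse empirically.

\textbf{Linear temporal-difference learning.} Inequality \eqref{eq:pos} below is the positivity property of Tsitsiklis and Van Roy \citep{tvr}. The form with $\sqrt\gamma$ follows the estimate of Hallak, Tamar and Mannor for emphatic weightings \citep{hallak}. Wang and Zhang \citep{wang} treat linearly dependent features under Markovian sampling.

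\textbf{Martingale methods.} Lemma~\ref{lem:drift} is a variant of the theorems of Dvoretzky \citep{dvoretzky} and of Robbins and Siegmund \citep{rs}, and we claim no novelty for it. Liu, Xie and Zhang \citep{liu} give related results on convergence to a bounded set. Zhang \citep{zhang} analyzes linear temporal-difference learning through the Robbins--Siegmund theorem. Vidyasagar \citep{vid} develops a martingale alternative to Borkar's two-timescale theory \citep{borkar}, and Theorem~\ref{thm:separate} is in that spirit.

\section{Counterexamples}\label{sec:examples}

\textbf{Setup.} Two instances underlie Theorem~\ref{thm:false}. Each has a single state, so $x$ is just the action, and $x,x'$ are independent with law $d=\pi$. Thus $d$ is both stationary and a discounted occupancy. For continuous versions, take $\mathcal S=\mathcal A=[0,1]$ with uniform transitions and policy, and let $r$ and $\phi$ depend only on which of two or three subintervals contains the action.

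\textbf{Balanced votes.} Let $d$ be uniform on $\{-1,1\}$, let $r(x)=x$, and let $\cF$ contain all functions. Then $Q^*(x)=x$ and $e^*=-\gamma x'$. Late in training the votes are fair coin tosses, regardless of the value of $\kb_t$.

\textbf{Tied votes.} Given $(g,p_0)$ with $p_0>0$, let $d(0)=p_0$ and $d(\pm1)=(1-p_0\pm g)/2$, omitting any action of mass zero. Take
\[
r(x)=-x,\qquad Q_\theta(x)=\theta\,\mathbf 1\{x=0\},\qquad N=2,\quad\gamma=\tfrac12,\quad\kappa=0,\quad\eta_t<1 .
\]
Here $L=2$, $b_0=\frac12$, $Q^*=0$ and $e^*=x$. At $x=0$ the residual tends to zero, but it keeps the sign of the initial critics forever.

\section{Impact and Limitations}

In the model of \citep{werge}, the critics converge under weaker hypotheses than were stated, and their limit does not depend on $\kb$. A unique equilibrium always has $\kb^*$ on the boundary of $\cK$. Conclusions that rely on an interior $\kb^*$ or on positive limiting disagreement therefore need a different model, such as that of Theorem~\ref{thm:separate}. Our results concern a fixed policy, finitely many frozen features, independent transitions and decreasing steps. They do not address delayed target networks or feature learning, and they do not contradict the empirical performance reported for AEA.

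\appendix

\section{Prior Results}\label{app:prior}

We use Doob's theorem that a supermartingale bounded in $L^1$, in particular a nonnegative one, converges almost surely to a finite limit. We write $\E_t$ for conditional expectation given the history before transition $t$. The word \emph{eventually} means almost surely, for all $t$ beyond some random time.

\begin{lemma}[Inward drift; cf.\ \citep{dvoretzky,rs}]\label{lem:drift}
Let $(a_t)$ be Robbins--Monro. Let $z_t$ and $\xi_t$ be square-integrable random vectors, with $z_t$ adapted and $|z_{t+1}|\le|z_t+a_t\xi_t|$. Suppose that for each $\varepsilon\in(0,1)$ there are constants $c,C>0$ such that, eventually,
\[
\E_t|\xi_t|^2\le C(1+|z_t|^2),\qquad\text{and}\qquad
\langle z_t,\E_t\xi_t\rangle\le-c|z_t|^2\ \text{ if }|z_t|>\varepsilon .
\]
Then $z_t\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\varepsilon$ and put $V_t=(|z_t|-\varepsilon)_+^2$. Let $\lambda=(1-\varepsilon/|z_t|)_+$, with $\lambda=0$ if $z_t=0$. Then $|\lambda z_t|^2=V_t$ and $|(1-\lambda)z_t|\le\varepsilon$, so $V_{t+1}\le|\lambda z_t+a_t\xi_t|^2$. Expand the square, and use $\lambda|z_t|^2\ge V_t$ and $1+|z_t|^2\le3+2V_t$. Since $2Ca_t\le c$ for large $t$, eventually
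\begin{equation}\label{eq:super}
\E_tV_{t+1}\le(1-ca_t)V_t+3Ca_t^2 .
\end{equation}
Let $\tau_n$ be the first $t\ge n$ at which \eqref{eq:super} fails. It is a stopping time, and
\[
V_t+c\sum_{n\le s<t}a_sV_s+3C\sum_{s\ge t}a_s^2\qquad(t\ge n),
\]
stopped at $\tau_n$, is a nonnegative supermartingale. So, almost surely on $\{\tau_n=\infty\}$, the series $\sum a_sV_s$ is finite and $V_t$ converges. The limit is zero because $\sum a_s=\infty$. The union of these events over $n$ has probability one, hence $\limsup|z_t|\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence.
\end{proof}

\section{New Results}\label{app:new}

Below, $C$ is a deterministic constant that may change from line to line, and $\phi=\phi(x)$, $\phi'=\phi(x')$ are evaluated at the transition in question. By the moment assumption and \eqref{eq:occ}, each update direction in \eqref{eq:aea} has conditional second moment at most $C(1+\sum_i|\theta_t^{(i)}|^2)$. All iterates are therefore square-integrable.

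\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\Sigma=\E[\phi\phi^\top]$ and $A=\E[\phi(\phi-\gamma\phi')^\top]$. Almost surely $\phi$ lies in the range of $\Sigma$, and by \eqref{eq:occ} so does $\phi'$. Parameter components orthogonal to that range neither move nor affect the critics, so we may assume that $\Sigma$ is positive definite. Cauchy--Schwarz and \eqref{eq:occ} give $\gamma\,\E[(v^\top\phi)(v^\top\phi')]\le\sqrt\gamma\,v^\top\Sigma v$. Hence, for some $c>0$ and all $v$,
\begin{equation}\label{eq:pos}
v^\top Av\ge(1-\sqrt\gamma)\,v^\top\Sigma v\ge c|v|^2 .
\end{equation}

\paragraph{The equilibria.} A fixed point of $\Pi\cT_k$ has equal components $Q_\theta$, and so has $\delta=0$. For such an ensemble the fixed-point equation reads
\[
\E\bigl[\phi\,\bigl(Q_\theta(x)-r(x)-\gamma Q_\theta(x')\bigr)\bigr]=0 .
\]
This linear system does not involve $k$, and its matrix $A$ is invertible by \eqref{eq:pos}. Call its solution $\theta^*$ and put $Q^*=Q_{\theta^*}$, so that $\E[\phi e^*]=0$. For every $k$ we have $h(\cQ^*,k)=g$ and $\cL(\cQ^*,k)=-\gamma gk$. By \eqref{eq:equil}, every $k\in\cK$ gives an equilibrium if $g=0$, and only $k=b\sign g$ does otherwise. This proves (b) and the first claim of (a).

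\paragraph{The differences.} For $z_t=\theta^{(i)}_t-\theta^{(j)}_t$, the target cancels in \eqref{eq:aea}:
\[
z_{t+1}=z_t+\eta_t\xi_t,\qquad \xi_t=-\phi\phi^\top z_t .
\]
Here $\E_t|\xi_t|^2\le C|z_t|^2$ and $\langle z_t,\E_t\xi_t\rangle=-z_t^\top\Sigma z_t\le-c|z_t|^2$. By Lemma~\ref{lem:drift}, $D_t=\max_{i,j}|\theta^{(i)}_t-\theta^{(j)}_t|$ tends to zero almost surely.

\paragraph{The mean.} For $z_t=\frac1N\sum_i\theta^{(i)}_t-\theta^*$, averaging \eqref{eq:aea} gives
\[
z_{t+1}=z_t+\eta_t\xi_t,\qquad
\xi_t=-\phi\bigl[(\phi-\gamma\phi')^\top z_t+e^*-\gamma\kb_t\delta_t(x')\bigr].
\]
Since $|\kb_t\delta_t(x')|\le b|\phi'|D_t$ and $\E[\phi e^*]=0$, inequality \eqref{eq:pos} yields
\[
\E_t|\xi_t|^2\le C(1+|z_t|^2+D_t^2),\qquad
\langle z_t,\E_t\xi_t\rangle\le-c|z_t|^2+CD_t|z_t| .
\]
Eventually $D_t\le1$ and $CD_t\le c\varepsilon/2$, so Lemma~\ref{lem:drift} applies with $c/2$. Thus $z_t\to0$, and every $\theta^{(i)}_t$ tends to $\theta^*$ almost surely. This proves (a).

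\paragraph{The aggregation parameter.} Assume $g>0$; the other case is symmetric. We claim that there are $\beta,\rho>0$ such that
\begin{equation}\label{eq:vote}
h(\cQ,k)\ge\beta\qquad\text{whenever } k\in\cK\text{ and }\max_i|\theta^{(i)}-\theta^*|\le\rho .
\end{equation}
Under the continuity hypothesis this follows from $h(\cQ^*,\cdot)=g$ and the compactness of $\cK$. If instead $g>p_0$, use the bound $|e_k-e^*|\le C\rho(|\phi|+|\phi'|)$, which is uniform in $k\in\cK$. It gives
\[
h(\cQ,k)\ge2\,\Prob\bigl(e^*>C\rho(|\phi|+|\phi'|)\bigr)-1 .
\]
As $\rho\to0$ the right side tends to $2\,\Prob(e^*>0)-1=g-p_0>0$, which proves \eqref{eq:vote}.

Now take $z_t=\kb_t-b\in[-2b,0]$ and $\xi_t=\gamma\sign e_{\kb_t}$. Projection onto $\cK$ does not increase the distance to $b$, so $|z_{t+1}|\le|z_t+\zeta_t\xi_t|$. By (a) and \eqref{eq:vote}, eventually
\begin{equation}\label{eq:slow}
z_t\,\E_t\xi_t=\gamma z_t\,h(\cQ_t,\kb_t)\le-\gamma\beta|z_t|\le-\frac{\gamma\beta}{2b}\,z_t^2 .
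\end{equation}
Lemma~\ref{lem:drift} gives $\kb_t\to b$. By \eqref{eq:vote}, $\cL(\cQ_t,\cdot)$ is eventually strictly decreasing on $\cK$, so $b$ is its minimizer. This proves (c). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:false}}

\paragraph{Fair votes admit no deterministic limit.} Suppose that the vote at time $t$ eventually equals $\sigma_t$, a uniform random sign determined by transition $t$. The series $R_n=\gamma\sum_{t\ge n}\zeta_t\sigma_t$ converges almost surely, as its partial sums form an $L^2$-bounded martingale. Its sum is symmetric and independent of $\kb_n$. Conditioning on $\sigma_{n+1},\sigma_{n+2},\dots$ shows that it has no atom of mass above $\frac12$. So for every $n$ and every constant $k$,
\begin{equation}\label{eq:atoms}
\Prob(R_n=k-\kb_n)\le\tfrac12,\qquad \Prob(R_n\ge0)=\Prob(R_n\le0)\le\tfrac34 .
\end{equation}
Assume that $\kb_t\to k$ almost surely. If $|k|<b$, the projection is eventually inactive, so eventually $R_n=k-\kb_n$. If $k=b$, the projection can eventually only lower the iterate, so eventually $R_n\ge b-\kb_n\ge0$. Likewise, if $k=-b$, then eventually $R_n\le0$. Events that hold eventually have probabilities tending to one, and this contradicts \eqref{eq:atoms}.

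\paragraph{Part (a).} In the first instance of Section~\ref{sec:examples}, Theorem~\ref{thm:main}(a) shows that the residual tends to $-\gamma x'$, uniformly over the four transitions and over $k\in\cK$. The vote therefore eventually equals the fair sign $-x_t'$, and the preceding paragraph applies.

\paragraph{Part (b).} If $p_0=0$, then $g=0$ and part (a) applies. Otherwise take the second instance. Since $N=2$ and $|\kb_t|\le\frac12$, the number $\mu(0)+\kb_t\delta(0)$ lies between $\theta^{(1)}_t$ and $\theta^{(2)}_t$. If both parameters are positive, then on a transition with $x=0$,
\[
0\le y_{\kb_t}\le\tfrac12\max_i\theta^{(i)}_t<\mu(0).
\]
So the vote is $+1$, and both updated parameters $(1-\eta_t)\theta^{(i)}_t+\eta_ty_{\kb_t}$ are positive. Other transitions leave the parameters unchanged. From a positive start, the vote at $x=0$ is thus always $+1$. In the same way, from a negative start it is always $-1$.

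By Theorem~\ref{thm:main}(a), the vote at $x=\pm1$ is eventually $x$. The mean vote is therefore eventually $g+p_0\ge0$ from a positive start, and $g-p_0\le0$ from a negative one. If either number is zero, the corresponding votes are eventually fair signs and there is no deterministic limit. Otherwise \eqref{eq:slow}, its mirror image and Lemma~\ref{lem:drift} give the two different limits $b$ and $-b$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:separate}}

As in Appendix~\ref{app:main}, we may assume that each $\E[\phi_i\phi_i^\top]$ is positive definite. Let $\theta$ now stack all $N$ parameter vectors. Let $F(\theta,k)$ be the mean critic update, with blocks $\E[\phi_i(x)(y_k-Q_i(x))]$. Its zeros in $\theta$ are the fixed points of $\Pi\cT_k$.

\paragraph{Monotonicity.} Given $\theta$ and $\vartheta$, put
\[
f_i=\phi_i^\top(\theta^{(i)}-\vartheta^{(i)}),\qquad m=\frac1N\sum_if_i,\qquad w=\Bigl(\frac1N\sum_i(f_i-m)^2\Bigr)^{1/2}.
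\]
Since $\sum_{i>j}(f_i-f_j)^2=N^2w^2$, the two disagreements differ pointwise by at most $\binom N2^{-1}\sum_{i>j}|f_i-f_j|\le2w$. The two targets then differ by at most $\gamma|m(x')|+2\gamma b\,w(x')$. By stationarity and Cauchy--Schwarz,
\[
\tfrac1N\langle\theta-\vartheta,F(\theta,k)-F(\vartheta,k)\rangle
\le-(1-\gamma)\|m\|^2+2\gamma b\,\|m\|\,\|w\|-\|w\|^2 .
\]
Critic values split as evenly as possible between $1$ and $-1$ have disagreement $2\lfloor N/2\rfloor\lceil N/2\rceil/\binom N2\ge1$, so $L\ge1$. Hence $(\gamma b)^2\le(1-\gamma)^2<1-\gamma$, and the quadratic form on the right is negative definite. Also $\|m\|^2+\|w\|^2=\frac1N\sum_i\|f_i\|^2$. So there is $c>0$ such that
\begin{equation}\label{eq:mono}
\langle\theta-\vartheta,F(\theta,k)-F(\vartheta,k)\rangle\le-c|\theta-\vartheta|^2\qquad(k\in\cK).
\end{equation}

\paragraph{Fixed points.} The map $F$ is Lipschitz in $\theta$. By \eqref{eq:mono}, $\theta\mapsto\theta+\alpha F(\theta,k)$ multiplies squared distances by at most $1-2c\alpha+C\alpha^2$, so it is a contraction for small $\alpha>0$ (this is Zarantonello's argument \citep{zar}). Thus $F(\cdot,k)$ has a unique zero $\theta^*(k)$. Again by \eqref{eq:mono},
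\[
c\,|\theta^*(k)-\theta^*(k')|\le|F(\theta^*(k'),k)-F(\theta^*(k'),k')|\le C(1+|\theta^*(k')|)\,|k-k'| .
\]
Taking $k'=0$ shows that $\theta^*(\cdot)$ is bounded on $\cK$. The same inequality then shows that it is Lipschitz.

\paragraph{The critics.} Put $z_t=\theta_t-\theta^*(\kb_t)$. Then $z_{t+1}=z_t+\eta_t\xi_t$, where $\xi_t$ is the sampled critic direction plus a term of norm at most $C\zeta_t/\eta_t$. Consequently
\[
\E_t|\xi_t|^2\le C(1+|z_t|^2),\qquad
\langle z_t,\E_t\xi_t\rangle\le-c|z_t|^2+C(\zeta_t/\eta_t)|z_t| .
\]
Since $\zeta_t/\eta_t\to0$, Lemma~\ref{lem:drift} gives $z_t\to0$ almost surely.

\paragraph{The aggregation parameter.} Under the additional hypotheses, $H(k)=h(\cQ^*(k),k)$ is continuous. Continuity of $h$ and compactness of $\cK$ also give $h(\cQ_t,\kb_t)-H(\kb_t)\to0$ almost surely. Let $\kb^*$ be the equilibrium value. Suppose that $H(k)\ge0$ for some $k>\kb^*$. Then either $H(b)\ge0$ or $H$ has a zero in $[k,b)$, and both cases give a second equilibrium. So $H<0$ to the right of $\kb^*$, and similarly $H>0$ to its left.

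For each $\varepsilon>0$, compactness now gives $\beta>0$ with $\sign(k-\kb^*)H(k)\le-2\beta$ for all $k\in\cK$ such that $|k-\kb^*|\ge\varepsilon$. Take $z_t=\kb_t-\kb^*$ and $\xi_t=\gamma\sign e_{\kb_t}$, so that $|z_{t+1}|\le|z_t+\zeta_t\xi_t|$. Eventually \eqref{eq:slow} holds whenever $|z_t|>\varepsilon$. Lemma~\ref{lem:drift} gives $\kb_t\to\kb^*$, and hence $\cQ_t\to\cQ^*(\kb^*)$, almost surely. \hfill$\square$

\end{document}
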